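# When Does the Number of Nodes Matter? Optimal Decentralized Optimization of Non-Smooth $\ell_p$ Problems over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean geometry, non-smooth convex and convex-concave problems take $\Theta(\chi MR/\varepsilon)$ communication rounds over a time-varying network with condition number $\chi$, whatever the number of nodes $n$. We ask whether $\chi$ still describes the network when the Lipschitz constant $M$ and the radius $R$ are measured in $\ell_p^d$. For every $1\le p\le\infty$, with conjugate exponent $q$, we show that the worst-case number of rounds is

$$\Theta\Big(\chi\cdot\min\{p,\ln n,\ln d\}\cdot\min\{\max(p,q),\ln d\}\cdot\frac{MR}{\varepsilon}\Big).$$

On fixed networks $\chi$ becomes $\sqrt\chi$. Thus the size of the network is irrelevant on the simplex and costs a factor $\ln n$ on a high-dimensional box, although the two norms are dual. The upper bounds allow stochastic subgradients and control the full duality gap. The lower bound holds for coordinate-symmetric algorithms, which include span methods, mirror descent and diagonal preconditioning.

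## 1 Introduction

In decentralized optimization, $n$ nodes optimize the average of their functions by exchanging messages with their neighbors. For non-smooth problems in Euclidean geometry the number of rounds is well understood. It is $\Theta(MR/\varepsilon)$ with a server (Arjevani and Shamir 2015), $\Theta(\sqrt\chi MR/\varepsilon)$ on fixed networks (Scaman et al. 2018; Lan, Lee, and Zhou 2020), and $\Theta(\chi MR/\varepsilon)$ on time-varying ones (Kovalev et al. 2024). Divilkovskiy and Gasnikov (2026) extended the last bound to stochastic oracles and saddle points. None of these bounds contains $n$, although one network-wide average can take $\chi\ln n$ rounds to compute.

Two applications that motivate Divilkovskiy and Gasnikov, optimal transport (Jambulapati, Sidford, and Tian 2019) and Markov decision processes (Jin and Sidford 2020), are games between a box and a simplex. In $\ell_p$ geometry the Euclidean bound loses a factor $d^{|1/2-1/p|}$. Distributed dual averaging (Duchi, Agarwal, and Wainwright 2012) avoids this loss for $p\le2$, but needs order $\varepsilon^{-2}$ rounds. The sliding methods of Lan, Lee, and Zhou (2020) and Kuruzov et al. (2022) allow Bregman steps but enforce consensus in the Euclidean norm. For centralized bilinear box-simplex games, area convexity gives $O(\ln d/\varepsilon)$ iterations (Sherman 2017; Jambulapati and Tian 2023). Its regularizer is built from the coupling matrix, which in our setting changes every round.

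We ask whether the condition number alone determines the cost of the network outside Euclidean geometry, and we find the cost for every $p$ (Table 1). The network contributes the factor $\chi\min\{p,\ln n,\ln d\}$. It parallels the factor $p$ in Matoušek's (1997) Poincaré inequality for maps from expanders to $\ell_p$.

**Table 1.** Optimal number of rounds, in units of $MR/\varepsilon$, for $d\ge n$.

| Geometry | Time-varying | Fixed | Source |
|---|---|---|---|
| $p=2$ | $\chi$ | $\sqrt\chi$ | works cited above |
| $p=1$ (simplex) | $\chi\ln d$ | $\sqrt\chi\ln d$ | Proposition 1, Theorem 2 |
| $2\le q\le\ln d$ | $\chi q$ | $\sqrt\chi\,q$ | Proposition 1, Theorem 2 |
| $2\le p\le\ln n$ | $\chi p^2$ | $\sqrt\chi\,p^2$ | Proposition 1, Theorem 3 |
| $p=\infty$ (box) | $\chi\ln n\ln d$ | $\sqrt\chi\ln n\ln d$ | Proposition 1, Theorem 3 |

As in Sherman's method, our step sizes vary by coordinate and depend on the iterates. The difficulty is that gossip contracts only the unweighted mean square over the nodes, so some nodes may use very wrong step sizes. For $p\le2$ we show that a cap, itself computed by gossip, makes these nodes harmless. For $p>2$ the correct step sizes differ between nodes. We then run several consensus mechanisms at different speeds and assign the rare large multipliers to the slow, accurate ones.

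## 2 Problem statement

We consider the problems

$$\min_{x\in Q}\Big[f(x)=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

$$\min_{\xi\in Q_\xi}\max_{\zeta\in Q_\zeta}\Big[f(\xi,\zeta)=\frac1n\sum_{i=1}^nf_i(\xi,\zeta)\Big].\tag{2}$$

**Assumption 1.** The set $Q\subset\mathbb R^d$ is convex, compact and contained in $\{\|x\|_p\le R\}$. Each $f_i$ is convex and $M$-Lipschitz on $Q$ in $\|\cdot\|_p$. In (2), the same holds for every $f_i(\cdot,\zeta)$ and $-f_i(\xi,\cdot)$, and each block has its own $p,d,M,R$.

**Definition 1 (Gap).** For (1), $\mathrm{Gap}(x_o)=f(x_o)-\min_Qf$. For (2),
$$\mathrm{Gap}(\xi_o,\zeta_o)=\max_\zeta f(\xi_o,\zeta)-\min_\xi f(\xi,\zeta_o).$$

The latter dominates the gap $f(\xi_o,\zeta^*)-f(\xi^*,\zeta_o)$ of Divilkovskiy and Gasnikov.

Throughout, $n\ge3$, $d\ge8$, $0<\varepsilon\le MR$, $1/p+1/q=1$, and

$$\nu=\min\{p,\ln n,\ln d\},\qquad\kappa=\min\{\max(p,q),\ln d\}.$$

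The symbols $C$, $\lesssim$, $O$ and $\Omega$ refer to absolute constants.

## 3 Stochastic decentralized setting

For $a\in\mathbb R^n$, write $\overline a$ for its mean, $Pa=a-\overline a$, and $\|a\|=(\overline{a^2})^{1/2}$. Products and scalar functions act entrywise.

**Assumption 2.** In communication round $\tau$, messages travel along the edges of a graph $\mathcal G(\tau)$. The off-diagonal entries of the gossip matrix $\mathbf W(\tau)$ are supported on these edges, and its rows and columns sum to zero. Moreover, $\|\mathbf W(\tau)a-a\|^2\le(1-1/\chi)\|a\|^2$ whenever $\overline a=0$.

The network is *fixed* if the graph and $\mathbf W$ are constant and $\mathbf W$ is symmetric. Put $\chi_*=\sqrt\chi$ for fixed networks and $\chi_*=\chi$ for time-varying ones.

A *mixing step of accuracy* $\rho\le1/2$ multiplies by a matrix $A$ that fixes constants, preserves means, and satisfies $\|PAa\|\le\rho\|Pa\|$. It takes $O(\chi_*\ln(1/\rho))$ rounds, using a product of matrices $\mathbf I-\mathbf W(\tau)$ or a Chebyshev polynomial of $\mathbf W$ (Scaman et al. 2017). The entries of $A$ may be negative. If $\rho<1/n$, no entry vanishes, so every node can hear from every other. Hence forwarding all data achieves $\rho=0$ in $O(\chi_*\ln n)$ rounds.

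Let $a^1,a^2,\dots$ be vectors with $a^1$ constant. Their *tracker* (Zhu and Martínez 2010) is $\widehat a^1=a^1$, $\widehat a^{k+1}=A(\widehat a^k+a^{k+1}-a^k)$, with a new mixing step each time. It has the same mean as $a^k$, and

$$\|P\widehat a^{k+1}\|\le\rho\big(\|P\widehat a^k\|+\|P(a^{k+1}-a^k)\|\big).\tag{3}$$

**Definition 2 (Stochastic oracle).** Queried at $x\in Q$, the oracle of node $i$ returns $\tilde g$ with $\|\tilde g\|_q\le M$ almost surely. Its conditional expectation is a subgradient of $f_i$ at $x$. In (2) it returns such a vector for each block.

The Euclidean lower bounds for networks concern span algorithms. That class excludes mirror descent, so we enlarge it.

**Definition 3.** A point $x$ *respects* a set of vectors if $x_j=x_{j'}$ whenever every vector of the set has equal entries at $j$ and $j'$. An algorithm is *coordinate-symmetric* if each query of a node respects the oracle answers that can have reached that node, and the output respects the set of all answers. For (2) this is required blockwise.

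Oracle calls, local computation and message length are unrestricted. Any algorithm that is a deterministic function of the answers and commutes with coordinate permutations is in the class.

## 4 Decentralized reformulation and the Algorithm

Rescale so that $M=R=1$. We lift the problem to $\mathbb R^N$ and enforce consensus separately in each lifted coordinate.

**Lifting.** Let $\int$ denote the average over the $N$ coordinates, and $\|\cdot\|_{L_r}$ the associated norms. Put $\alpha=\min(p,q)$ and $r=1+1/(2\kappa)$. The following is a version of the classical embedding by stable variables (see Johnson and Schechtman 1982).

**Lemma 1.** There is $E\in\mathbb R^{N\times d}$, with $N$ and all entries bounded by $d^{O(1)}$, such that
$$\|x\|_\alpha\le\|Ex\|_{L_1}\le\|Ex\|_{L_r}\le C\|x\|_\alpha\quad\text{for all }x.$$
If $\max(p,q)\ge\ln d$, one can take $N=d$ and $E=d\,\mathbf I$.

Let $E^*=E^\top/N$. By the Hahn–Banach theorem, $E^*[-1,1]^N$ contains the unit ball of $\ell_{\max(p,q)}$. We define a domain $\mathcal W$, a query point $x(w)\in Q$, and a lift $\gamma$ of the answer $\tilde g$.

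- **Case $p\le2$.** Let $\mathcal W=\mathbb R^N$, and let $x(w)$ attain $\operatorname{dist}(w)=\min_{x\in Q}\|w-Ex\|_{L_1}$. Choose $g^\sharp\in[-1,1]^N$ with $E^*g^\sharp=\tilde g$, and a subgradient $g^\flat\in[-1,1]^N$ of $\operatorname{dist}$ at $w$ for the pairing $\int$. Put $\gamma=(g^\sharp+4g^\flat)/5$. This treatment of constraints follows Cutkosky and Orabona (2018).
- **Case $p>2$.** Let $\mathcal W=\{w\in[-\frac12,\frac12]^N:2E^*w\in Q\}$, $x(w)=2E^*w$, and $\gamma=2E\tilde g$. Then $x(\mathcal W)=Q$.

Ties are broken by least Euclidean norm.

**A scalar game.** In iteration $k$, each node announces a penalty on $\mathbb R$,
$$h_i(w)=\pi_iw+h_i^\circ(w),\qquad h_i^\circ(w)=\tfrac12m_i(w-c_i)^2,\qquad m_i>0.$$
It then receives two replies $w_i^+,\tilde w_i\in\mathbb R$. For $u\in\mathbb R$ and $v\in\mathbb R^n$ define

$$L_k(u,v)=\overline{h(u)-h(\tilde w)-\tfrac12m(u-w^+)^2+v\,P\tilde w},\qquad D_k=\overline{h^\circ(w^+)+h^\circ(\tilde w)}.$$

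When a penalty is a sum of penalties, $m$, $h^\circ$ and $D_k$ denote the corresponding sums.

We use two rules for choosing penalties. Both produce multipliers $y\in\mathbb R^n$ and use a small absolute constant $\eta$. With $g_i=-h_i'(w_i^+)$, both begin iteration $k$ by computing

$$U=-\eta\sum_{l<k}(g^l+y^l-\widehat y^{\,l}),\qquad X=\eta\sum_{l<k}\tilde w^l,\qquad\theta=\widehat U,\qquad b=X-\widehat X.$$

**Rule A** uses mixing steps of small constant accuracy. Start with $s=1$, and afterwards set
$$s=\max\big\{1,\min\{\cosh\theta,\ 2As^{\rm old}\}\big\}.$$
With $[\cdot]_I$ denoting clipping to an interval $I$, put
$$(\sigma,y)=\frac{(s,b)}{\sqrt{s^2+b^2}},\quad c=s\tanh\theta\cdot(1+[\widehat\sigma]_{[0,1]}),\quad\pi=y-[\widehat y]_{[-1,1]},\quad m=1/s.$$

**Rule B$(\Gamma)$**, for $\Gamma\ge2$, uses accuracy $\Gamma^{-C_0}$ with a large absolute constant $C_0$. Let $\varphi(t)=\Gamma\ln(1+\Gamma^{-1}\cosh t)$ and $\omega=\max\{1/2,\widehat{\varphi(b)}\}$. Put
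$$(c,\sigma)=\frac{(\theta,\omega)}{\sqrt{\theta^2+\omega^2}},\quad y=\sigma\varphi'(b),\quad\pi=y-\widehat y,\quad m=\min\{\Gamma,\varphi(b)+\omega\}.$$

Each rule needs at most three consecutive mixing steps per iteration.

Let $K$ be a power of two. For $p\le2$, every lifted coordinate runs Rule A. For $p>2$, every coordinate runs levels $\ell=0,\dots,\log_2K$ and adds their penalties. Level $\ell$ runs Rule B$(\Gamma_\ell)$ with
$$\Gamma_\ell=2\cdot4^\ell\cdot16^{\kappa(\ell+1)}$$
and multiplies its penalty by $4^{-\ell}$. It keeps each penalty for $2^\ell$ iterations and then receives the averages of the replies. Multipliers updated at several speeds also appear in Zhang and Jaillet (2025).

> **Algorithm 1.** For $k=1,\dots,K$, each node does the following.
>
> 1. Obtain the penalty $h$ of every coordinate. *(Communication)*
> 2. For $t=1,\dots,T$, compute
> $$w^t=\arg\min_{w\in\mathcal W}\int\Big(\sum_{l<t}\gamma^lw+t\,h(w)+\frac T4h^\circ(w)\Big),$$
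> query the oracle at $x(w^t)$, and lift the answer to $\gamma^t$. *(Oracle call)*
> 3. Reply with $\tilde w=\frac1T\sum_tw^t$ and $w^+=\arg\min_{w\in\mathcal W}\int\big(\frac1T\sum_t\gamma^tw+h(w)\big)$.
>
> **Output:** $x_o=\frac1n\sum_ix_{a,i}$, where $x_{a,i}$ is the mean of all queries of node $i$.

As in Divilkovskiy and Gasnikov (2026), forming the final average is not charged, and neither does our lower bound charge it. Delivering it to all nodes takes $O(\chi_*\ln n)$ further rounds.

The next theorem reduces the analysis to the scalar game.

**Theorem 1.** For all $u\in\mathcal W$ and $v_1,\dots,v_n\in\mathbb R^N$, iteration $k$ satisfies

$$\frac1n\sum_i\int\Big(\frac1T\sum_t\gamma_i^t(w_i^t-u)+v_i(P\tilde w)_i\Big)\le\int\Big(L_k(u,v)+\frac{D_k}4\Big)+\frac2{nT}\sum_i\max_t\int\frac{(\gamma_i^t)^2}{m_i}.\tag{4}$$

The proof is in Appendix A.

## 5 Optimal convergence rate

We start with the lower bound.

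**Proposition 1 (Lower bound).** Let $1\le p\le\infty$, $\varepsilon\le MR/1600$, $d\ge(MR/\varepsilon)^2$, $\chi\ge\chi_0$ and $n\ge\chi^2$, where $\chi_0$ is an absolute constant. In both the time-varying and the fixed setting there are an undirected network and an instance of (1), with an exact oracle and $Q=\{\|x\|_p\le R\}$, on which every coordinate-symmetric algorithm needs
$$\Omega(\chi_*\,\nu\,\kappa\,MR/\varepsilon)\ \text{ communication rounds}$$
to achieve $\mathrm{Gap}(x_o)\le\varepsilon$.

The upper bounds hold under Assumptions 1 and 2, without these restrictions on the parameters.

**Theorem 2 (Upper bound for $p\le2$).** For $1\le p\le2$, Algorithm 1 achieves $\mathbb E\,\mathrm{Gap}(x_o)\le\varepsilon$ for (1) with
$$O(\chi_*\kappa MR/\varepsilon)\ \text{ rounds}\quad\text{and}\quad O(\kappa M^2R^2/\varepsilon^2)\ \text{ oracle calls per node}.$$

Here $1\le\nu\le2$, and the oracle count is that of stochastic mirror descent on one machine.

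**Theorem 3 (Upper bound for $p>2$).** For $2<p\le\infty$, Algorithm 1 achieves $\mathbb E\,\mathrm{Gap}(x_o)\le\varepsilon$ for (1) with
$$O(\chi_*\nu\kappa MR/\varepsilon)\ \text{ rounds}\quad\text{and}\quad O(\kappa\Lambda M^2R^2/\varepsilon^2)\ \text{ oracle calls per node}.$$
Here $\Lambda=\max_{\|g\|_q\le1}\|Eg\|_{L_2}^2\le d^{O(1)}$, and $\Lambda=d$ if $p\ge\ln d$.

**Corollary 1 (Saddle point problems).** For (2), expected gap $\varepsilon$ is achieved in
$$O\big(\chi_*(\nu_\xi\kappa_\xi M_\xi R_\xi+\nu_\zeta\kappa_\zeta M_\zeta R_\zeta)/\varepsilon\big)\ \text{ rounds},$$
with the sum of the two blocks' oracle counts. If both blocks satisfy the conditions of Proposition 1, this number of rounds is optimal for coordinate-symmetric algorithms.

The proofs are in Appendices C–F.

**Remark 1.** A message has $O(N)$ numbers, which is $O(d)$ for the simplex and the box, and $d^{O(1)}$ in general. If $p>2$ and $\ln n<\kappa$, we use exact averaging, and messages are $n$ times longer. This is unnecessary when $d\le n^{O(1)}$.

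**Remark 2.** Let $Q$ be invariant under coordinate permutations. With $E=d\,\mathbf I$, Algorithm 1 commutes with them and is therefore coordinate-symmetric. For a general $E$ the same holds after replacing each row by all its permutations. This preserves the norm inequalities of Lemma 1 and both complexity bounds, but makes $N$ exponentially large. So the lower bound is attained within its own class.

## 6 Conclusion

We determined the worst-case number of rounds, up to absolute constants, for non-smooth convex and convex-concave problems in every $\ell_p$ geometry, on both time-varying and fixed networks. For $p\le2$ the condition number suffices to describe the network. For $p>2$ the network costs an additional factor $p$, until this factor saturates at $\min\{\ln n,\ln d\}$.

Several questions remain. Our lower bound does not cover algorithms that break coordinate symmetry, and the oracle count for $p>2$ is not optimized. We have not treated strongly monotone problems or oracles with only bounded variance.

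## A Proof of Theorem 1

Fix a node and let $\Phi_t(w)=\int\big(\sum_{l\le t}\gamma^lw+t\,h(w)+\frac T4h^\circ(w)\big)$. The point $w^t$ minimizes $\Phi_t(w)-\int\gamma^tw$ over $\mathcal W$. This function is $T/4$-strongly convex in the norm $(\int mw^2)^{1/2}$, so
$$\Phi_t(w^t)\le\min\Phi_t+\frac2T\int\frac{(\gamma^t)^2}m.$$
Subtract $\Phi_{t-1}(w^t)\ge\min\Phi_{t-1}$ and sum over $t$. Since $\min\Phi_0\ge0$, $\min\Phi_T\le\Phi_T(w^+)$ and $h$ is convex,
$$\frac1T\sum_t\int\gamma^t(w^t-w^+)\le\int\Big(h(w^+)-h(\tilde w)+\frac14h^\circ(w^+)\Big)+\frac2T\max_t\int\frac{(\gamma^t)^2}m.$$
Optimality of $w^+$ and strong convexity give
$$\frac1T\sum_t\int\gamma^t(w^+-u)\le\int\Big(h(u)-h(w^+)-\frac m2(u-w^+)^2\Big).$$
Add the two inequalities, add the $v$-term to both sides, and average over the nodes. ∎

## B Auxiliary lemmas

**Proof of Lemma 1.** Suppose $\max(p,q)\ge\ln d$. Then $\kappa=\ln d$ and $\|x\|_\alpha\le\|x\|_1\le e\|x\|_\alpha$. For $E=d\,\mathbf I$ we have $\|Ex\|_{L_1}=\|x\|_1$ and $\|Ex\|_{L_r}\le d^{1-1/r}\|x\|_1\le\sqrt e\|x\|_1$.

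Otherwise $\alpha=\kappa/(\kappa-1)$ and $\alpha-r\ge(\alpha-1)/2$. Let $Z\in\mathbb R^d$ have independent entries with characteristic function $e^{-|t|^\alpha}$. If $\|x\|_\alpha=1$, then $\langle Z,x\rangle$ is distributed as $Z_1$. For $\beta\in\{1,r\}\subset[1,5/4]$,
$$\mathbb E|Z_1|^\beta=\frac{\int_0^\infty(1-e^{-t^\alpha})t^{-1-\beta}\,dt}{\int_0^\infty(1-\cos t)\,t^{-1-\beta}\,dt}\asymp\frac1{\alpha-\beta}\asymp\kappa.$$
After rescaling $Z$, we therefore have $\mathbb E|Z_1|=2$ and $\mathbb E|Z_1|^r\le C$.

Replace $Z$ by zero when $\|Z\|_\infty>H$, an event of probability at most $2d/H$. By Hölder's inequality this lowers $\mathbb E|\langle Z,x\rangle|$ by at most $C(2d/H)^{1/(2\kappa+1)}$. As $\kappa\le\ln d$, the loss is at most $1/2$ for some $H=d^{O(1)}$.

Take $N$ independent truncated copies as the rows of $E$. On the unit sphere, $|\langle Z,x\rangle|$ and its $r$-th power have values and Lipschitz constants at most $d^{O(1)}$. Apply Hoeffding's inequality on a net of size $d^{O(d)}$. For some $N=d^{O(1)}$, with positive probability both empirical means are within $1/2$ of their expectations on the whole sphere. ∎

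The remaining lemmas concern the scalar game. The quantities $\theta$ and $b$ estimate $\Theta=\overline U$ and $B=PX$. Over one iteration these change by
$$\Delta\Theta=-\eta\,\overline g,\qquad\Delta B=\eta P\tilde w.$$
Write $G=g+\pi=-m(w^+-c)$.

**Lemma 2.** Let $\Psi(\Theta,B)$ be smooth. At the start of iteration $k$ put $z=\partial_\Theta\Psi$ and $Y_i=n\,\partial_{B_i}\Psi$, and let $\mathrm{Rem}_k=\Delta\Psi-z\Delta\Theta-\overline{Y\Delta B}$. Then, with $(\Theta,B)$ the final state,
$$\sum_k\Big(L_k(u,v)+\frac{D_k}2\Big)=\frac{u\Theta+\overline{vB}-\Psi(\Theta,B)+\Psi(0,0)}\eta+\sum_k\Xi_k,$$
where
$$\Xi_k=\frac{\mathrm{Rem}_k}\eta-\frac{D_k}2+\overline{G(c-z)}-\overline{(\pi-PY)(\tilde w-z)}.$$

*Proof.* Expanding the squares gives
$$L_k+D_k=\overline{g(c-u)-\pi(\tilde w-c)+vP\tilde w}=\overline g\,(z-u)+\overline{G(c-z)}-\overline{\pi(\tilde w-z)}+\overline{vP\tilde w}.$$
Since $\overline{(PY)(\tilde w-z)}=\overline{YP\tilde w}$, we get $L_k+D_k/2=(u\Delta\Theta+\overline{v\Delta B}-\Delta\Psi)/\eta+\Xi_k$. Sum over $k$. ∎

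**Lemma 3 (Rule A).** For suitable absolute constants $\eta$ and $\rho$ the following holds. If the replies always satisfy $|w_i^+-c_i|\le3s_i$ and $|\tilde w_i-c_i|\le3s_i$, then for all $u\in\mathbb R$ and $v\in[-1,1]^n$,
$$\sum_k\Big(L_k(u,v)+\frac{D_k}2\Big)\lesssim1+|u|\ln(1+2|u|).$$
Moreover, $|\pi_i|\le2$ and $s_i\le1+|c_i|$.

*Proof.* The bound on $\pi$ is immediate. Also $s-|c|\le s(1-|\tanh\theta|)\le\cosh\theta-|\sinh\theta|\le1$.

Put $S=\cosh\Theta$ and apply Lemma 2 with
$$\Psi=S+\overline{\sqrt{S^2+B^2}}.$$
The first term is the hyperbolic potential of Ghai, Hazan, and Singer (2020). With $\Sigma=S/\sqrt{S^2+B^2}$, we have $Y=B/\sqrt{S^2+B^2}$ and $z=S\tanh\Theta\cdot(1+\overline\Sigma)$. Furthermore $\Psi\ge S+\overline{vB}$, $\Psi(0,0)=2$, and $u\Theta-\cosh\Theta\le|u|\ln(1+2|u|)$. It remains to show $\sum_k\Xi_k\le0$.

Define the movement and the estimation error by
$$a_k=\|G\|+\frac{\|\tilde w-c\|}S,\qquad\delta_k=\|\theta-\Theta\|+\frac{\|b-B\|+\|s-S\|}S+\|P\widehat\sigma\|+\|P\widehat y\|.$$
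Then $\delta_1=0$. Let $\eta\le1/60$. The constants in Steps 1–4 do not depend on $\eta$ or $\rho$.

*Step 1: the estimates.* Nonzero planar vectors satisfy
$$\big|V/|V|-V'/|V'|\big|\le2|V-V'|/|V'|.\tag{5}$$
Hence $\|y-Y\|+\|\sigma-\Sigma\|\lesssim(\|b-B\|+\|s-S\|)/S$. Clipping does not move $\widehat y$ or $\widehat\sigma$ away from their means. Since $|c/s|\le2$, we also have $|c-z|\le2|s-S|+S|c/s-z/S|$. Therefore
$$\|\pi-PY\|\lesssim\delta_k,\qquad\|c-z\|\lesssim S\delta_k,\qquad\|P\tilde w\|\le\|\tilde w-z\|\lesssim S(a_k+\delta_k).$$

*Step 2: the movement.* If $|s_i-S|\le S/2$, then
$$SG_i^2+(\tilde w_i-c_i)^2/S\lesssim h_i^\circ(w_i^+)+h_i^\circ(\tilde w_i).$$
At any other node $s_i+S\le5|s_i-S|$. There, $|G_i|\le3$ and $|\tilde w_i-c_i|\le3s_i$ bound the left side by $C(s_i-S)^2/S$. Averaging gives
$$Sa_k^2\lesssim D_k+S\delta_k^2.$$

*Step 3: the remainder.* We have $|\Delta\Theta|\le5\eta$, so $S$ changes by a factor at most $1.1$ along the step. Since $\overline g=\overline G-\overline{\pi-PY}$, Step 1 gives
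$$|\Delta\Theta|+\|\Delta B\|/S\lesssim\eta(a_k+\delta_k).$$
The Hessian of the planar norm at $V$ is at most $1/|V|$. Hence
$$\mathrm{Rem}_k\lesssim S(\Delta\Theta)^2+\|\Delta B\|^2/S\lesssim\eta^2S(a_k+\delta_k)^2.$$

*Step 4: the error recursion.* Suppose $\delta_k\le0.1$, and mark iteration $k+1$ by primes. We have $U'-U=-\eta(G+[\widehat y]_{[-1,1]}-\widehat y)$ and $X'-X=\eta\tilde w$. By (3) and Step 1,
$$\|\theta'-\Theta'\|+\|b'-B'\|/S\lesssim\rho(a_k+\delta_k).$$
Let $t_i=|(As)_i-\overline s|/S$. Then $\|t\|\le\rho\delta_k$, and $0.9S\le\overline s\le1.1S$. There are two cases.

- If $t_i\le0.1$ and $|\theta_i'-\Theta'|\le0.1$, then $2(As)_i\ge1.6S\ge\cosh\theta_i'$. So $s_i'=\cosh\theta_i'$, and $|s_i'-S'|\lesssim S|\theta_i'-\Theta'|$.
- Otherwise the cap gives $s_i'\le2(1.1+t_i)S$. So $|s_i'-S'|\lesssim S(1+t_i)\lesssim S(t_i+|\theta_i'-\Theta'|)$.

Thus $\|s'-S'\|/S\lesssim\rho(a_k+\delta_k)$. By (5) and Step 3, $\|y'-y\|+\|\sigma'-\sigma\|\lesssim a_k+\delta_k$. Another use of (3) yields
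$$\delta_{k+1}\le C\rho(a_k+\delta_k).\tag{6}$$
When $\delta_k\le0.1$ we have $a_k\le7$. So for small $\rho$ the hypothesis $\delta_k\le0.1$ holds for all $k$ by induction.

*Step 5: summation.* By Steps 1–3 and Young's inequality, a small $\eta$ gives $\Xi_k\le-S_ka_k^2/C+CS_k\delta_k^2$. For small $\rho$, (6) gives $\sum_kS_k\delta_k^2\lesssim\rho^2\sum_kS_ka_k^2$. Decreasing $\rho$ once more, we obtain $\sum_k\Xi_k\le0$. ∎

**Lemma 4 (Rule B).** For suitable absolute constants $\eta$ and $C_0$, and any accuracy $\rho\le\Gamma^{-C_0}$, the following holds. If all replies lie in $[-1,1]$, then for $|u|\le1/2$ and $\max_i|v_i|\le\Gamma/2$,
$$\sum_k\Big(L_k(u,v)+\frac{D_k}2\Big)\lesssim1+\overline{|v|}\ln(2\Gamma).$$

*Proof.* Direct computation gives
$$|\varphi'|,\ |\varphi''|\le\frac{\cosh t}{1+\Gamma^{-1}\cosh t}\le\min\{\Gamma,\varphi\},\qquad\varphi(t)\ge\max\{\tfrac12,\ \Gamma(|t|-\ln2\Gamma)\}.$$
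Put $\Omega=\overline{\varphi(B)}$ and apply Lemma 2 with
$$\Psi=\sqrt{\Theta^2+\Omega^2},\qquad z=\Theta/\Psi,\qquad Y=(\Omega/\Psi)\varphi'(B).$$
Here $\Psi\ge u\Theta+\Omega/2$, $\Psi(0,0)\le1$, and $v_iB_i-\varphi(B_i)/2\le|v_i|\ln2\Gamma$. Again it remains to show $\sum_k\Xi_k\le0$.

Let $m^*=\min\{\Gamma,\varphi(B)+\Omega\}$. Both $m$ and $m^*$ have entries in $[1,\Gamma]$. Define
$$a_k^2=\overline{m^*\big((w^+-z)^2+(\tilde w-z)^2\big)},\qquad\delta_k=\|P\widehat U\|+\|P\widehat X\|+\|P\widehat{\varphi(b)}\|+\|P\widehat y\|.$$
Then $\delta_1=0$. The functions $\varphi$ and $\varphi'$ are $\Gamma$-Lipschitz, and $\Omega\ge1/2$. Together with (5), this gives
$$\|c-z\|+\|y-Y\|+\|\pi-PY\|+\|m-m^*\|\le\Gamma^C\delta_k.$$
The replies, $c$ and $z$ all lie in $[-1,1]$. Hence
$$\|G+m^*(w^+-z)\|\le\Gamma^C\delta_k,\qquad\sqrt{2D_k}\ge a_k-\Gamma^C\delta_k.\tag{7}$$

We bound the remainder. Put $\beta=\min\{\Gamma,\varphi(B)\}$. Since $|\Delta B_i|\le2\eta$ and $|\varphi'|\le\varphi$, each $\varphi(B_i)$ changes by a factor at most $2$ along the step. By Cauchy–Schwarz, $(\overline{\varphi'\Delta B})^2\lesssim\Omega\,\overline{\beta(\Delta B)^2}$ along the step. The Hessian bound for the planar norm then gives
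$$\mathrm{Rem}_k\lesssim(\Delta\Theta)^2/\Omega+\overline{\beta(\Delta B)^2}.$$
For the first term, $\overline g=\overline G$ and $\overline{m^*}\le2\Omega$. So (7) and Cauchy–Schwarz give $\overline g^{\,2}/\Omega\le4a_k^2+\Gamma^C\delta_k^2$. For the second term, both $\beta_i$ and $\overline\beta$ are at most $m_i^*$, so
$$\overline{\beta(P\tilde w)^2}\le2\,\overline{\beta(\tilde w-z)^2}+2\,\overline\beta\,\|\tilde w-z\|^2\le4a_k^2.$$
Consequently
$$\Xi_k\le C\eta a_k^2-a_k^2/8+\Gamma^C\delta_k(a_k+\delta_k).$$
For a small absolute $\eta$, this is at most $-a_k^2/16+\Gamma^C\delta_k^2$.

Finally, the increments of $U$, $PX$ and $\Theta$ have norm at most $\Gamma^C(a_k+\delta_k)$. Apply (3) first to $U$ and $X$, then to $\varphi(b)$, and then to $y$. At each stage the input is a $\Gamma^C$-Lipschitz function of quantities whose increments are already bounded. This gives $\delta_{k+1}\le\rho\,\Gamma^C(a_k+\delta_k)$. For large $C_0$ we get $\sum_k\delta_k^2\le\rho^2\Gamma^C\sum_ka_k^2$, and therefore $\sum_k\Xi_k\le0$. ∎

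## C Proof of Theorem 2

Let $M=R=1$, and set $\Lambda=1$ when $p\le2$. Write $x_i^{k,t}$ for the queries. We show that for every sequence of answers with $\|\tilde g\|_q\le1$, every $x\in Q$, and $T\ge20$,

$$\frac1n\sum_i\Big[\frac1{KT}\sum_{k,t}\langle\tilde g_i^{k,t},x_i^{k,t}-x\rangle+\|x_{a,i}-x_o\|_p\Big]\lesssim\frac\kappa K+\frac\Lambda T.\tag{8}$$

The minimizations in Algorithm 1 are unconstrained, with $|\gamma|\le1$ and $|\pi|\le2$. So all $w^t$ and $w^+$ are within $3s$ of $c$, and Lemma 3 applies in every coordinate.

Let $\Delta=\frac1{nT}\sum_{i,k,t}\operatorname{dist}(w_i^{k,t})$. In (4) take $u=Ex$ and $v_i=\frac15\operatorname{sign}\sum_k(P\tilde w^k)_i$. The definition of $\gamma$ gives
$$5\int\gamma(w-u)\ge\langle\tilde g,x(w)-x\rangle+3\operatorname{dist}(w).$$
Lemma 1 and the triangle inequality give
$$\frac Kn\sum_i\|x_{a,i}-x_o\|_p\le\frac1n\sum_i\Big\|\sum_k(P\tilde w^k)_i\Big\|_{L_1}+2\Delta.$$
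Let $\mathcal E$ denote the left side of (8). Summing (4) over $k$, we obtain
$$K\mathcal E+\Delta\le5\sum_k\int\Big(L_k+\frac{D_k}4+\frac{2\overline s}T\Big).$$

By Lemma 3,
$$s\le1+|\tilde w|+|\tilde w-c|\le1+|\tilde w|+s/2+h^\circ(\tilde w).$$
Hence $\sum_k\int\overline s\le CK+2\Delta+2\sum_k\int D_k$. Since $T\ge20$, the term in $\Delta$ is absorbed by the left side, and
$$K\mathcal E\le5\sum_k\int\Big(L_k+\frac{D_k}2\Big)+\frac{CK}T\lesssim1+\int|u|\ln(1+2|u|)+\frac KT.$$
We have $\ln t\le2\kappa\,t^{1/(2\kappa)}$ and $\|u\|_{L_r}\le C$, so the integral is $O(\kappa)$. This proves (8).

By convexity and Lipschitz continuity, $f(x_o)-f(x)$ is at most the left side of (8) with each $\tilde g$ replaced by its conditional mean. Uniformly in $x\in Q$, this replacement costs at most $\frac1n\sum_i(\mu_i+\|\mu_i'\|_q)$. Here $\mathbb E\mu_i=0$, and $\mu_i'$ is the mean of the $KT$ noise vectors of node $i$.

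Martingale differences in $\ell_q^d$, $q\ge2$, satisfy $\mathbb E\|\sum_te_t\|_q^2\lesssim\min\{q,\ln d\}\sum_t\mathbb E\|e_t\|_q^2$ (Juditsky and Nemirovski 2008). So $\mathbb E\|\mu_i'\|_q\lesssim\sqrt{\kappa\Lambda/(KT)}$, and
$$\mathbb E\,\mathrm{Gap}(x_o)\lesssim\kappa/K+\Lambda/T.\tag{9}$$
Take $K\asymp\kappa/\varepsilon$ and $T\asymp\Lambda/\varepsilon$. Each iteration uses $O(\chi_*)$ rounds. ∎

## D Proof of Theorem 3

We again prove (8). Given $x\in Q$, choose $u\in\mathcal W$ with $2E^*u=x$. Choose $\phi_i$ with $\|\phi_i\|_q\le1$ and $\langle\phi_i,x_{a,i}-x_o\rangle=\|x_{a,i}-x_o\|_p$. Put $v_i=2E\phi_i$, so that $\|v_i\|_{L_r}\le C$.

The left sides of (4) now sum to exactly $K\mathcal E$. Level $0$ ensures $m\ge1$, so the last terms of (4) sum to at most $8K\Lambda/T$.

Fix a lifted coordinate. Assign each $v_i$ to the least $\ell\ge0$ with $|v_i|\le16^{\kappa(\ell+1)}$, and write $v=\sum_\ell v^\ell$ accordingly. An entry assigned to level $\ell$ satisfies
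$$4^\ell|v_i|\le|v_i|+|v_i|^r.\tag{10}$$

The expression $L_k+D_k/2$ is additive and positively homogeneous in the penalty and $v$ jointly, and it is concave in the replies. Apply Jensen's inequality over each period of length $2^\ell$, and then Lemma 4 to $4^\ell v^\ell$. The total contribution of level $\ell$ is at most
$$C\,2^\ell4^{-\ell}\big(1+4^\ell\,\overline{|v^\ell|}\ln2\Gamma_\ell\big)\lesssim2^{-\ell}+\kappa\,4^\ell\,\overline{|v^\ell|}.$$
Levels with $2^\ell>K$ are not run. Since $|P\tilde w|\le1$, each contributes at most $K\overline{|v^\ell|}\le4^\ell\overline{|v^\ell|}$.

Sum over the levels, use (10), and average over the coordinates:
$$\sum_k\int\Big(L_k+\frac{D_k}2\Big)\lesssim1+\frac\kappa n\sum_i\int(|v_i|+|v_i|^r)\lesssim\kappa.$$
This proves (8).

For the noise, $\|\mu_i'\|_q\le\|E\mu_i'\|_{L_2}$. Orthogonality of martingale differences gives $\mathbb E\|\mu_i'\|_q\lesssim\sqrt{\Lambda/(KT)}$. So (9) holds, and we choose $K$ and $T$ as before.

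Level $\ell$ is updated $K/2^\ell$ times. An update costs $O(\chi_*\kappa(\ell+1))$ rounds by gossip, or $O(\chi_*\ln n)$ rounds by exact averaging. Performing the updates one after another takes in total
$$O\Big(\chi_*K\min\{\kappa,\ln n\}\sum_\ell(\ell+1)2^{-\ell}\Big)=O(\chi_*\nu K)\ \text{ rounds.}\qquad∎$$

## E Proof of Corollary 1

Run one copy of Algorithm 1 for each block, and query the oracle at the pair of current points. Each block uses its own $K\asymp\kappa MR/\varepsilon$. The product $KT$ is a common power of two, large enough that $T\ge C\Lambda MR/\varepsilon$ in both blocks.

Inequality (8) holds for arbitrary bounded answers, so it holds for each block. By convexity-concavity, $f_i(\xi_{a,i},\zeta)-f_i(\xi,\zeta_{a,i})$ is at most the sum of the two blocks' averaged linear terms, taken with the true subgradients. Lipschitz continuity and the same noise estimates bound the expected gap by the sum of the two bounds (9), each multiplied by its $MR$.

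For the lower bound, let the $f_i$ depend only on the more expensive block and apply Proposition 1. ∎

## F Proof of Proposition 1

The notation of the scalar game is not used in this section, and its letters are reused. We place many independent two-party problems at distant pairs of places in an expander.

Let $2J$ be the largest even integer not exceeding $\max\{4,\min(e^p,\sqrt n,d^{1/4})\}$. Then $\ln(2J)\gtrsim\nu$, $J^{1/p}\le e$, and $J\le d^{1/4}$. Put
$$d_0=\lfloor d/J\rfloor,\qquad h=\frac{100\,\varepsilon}{MR}\le\frac1{16},\qquad m=\Big\lfloor\frac\kappa{16h}\Big\rfloor\ge2.$$

**Step 1: two functions.** Let $S_1=\{1,\dots,d_0\}$, with uniform probability $\mu$. For $k\le m$, remove a set $B_k$ of $\lceil h|S_k|\rceil$ elements from $S_k$ to obtain $S_{k+1}$. By induction, using $1-2h\ge e^{-4h}$, for $k\le m+1$ we have
$$|S_k|\ge d_0e^{-4h(k-1)}\ge d_0e^{-\kappa/4}\ge\sqrt d/2\ge1/h.$$
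Let $V_k$ be the space of vectors constant on each of $B_1,\dots,B_{k-1},S_k$, and let $\Pi_k$ be the orthogonal projection onto it. Let $t_k(x)$ and $a_k(x)$ be the means of $x$ over $S_k$ and $B_k$, with $a_0=0$. Below, $c\in\{0,1\}$ and congruences are modulo $2$.

For $p\ge2$, set
$$F_c(x)=\max_{1\le k\le m+1,\ k\equiv c}|t_k(x)-ch|.$$
These functions are $e^{1/4}$-Lipschitz in $L_p(\mu)$, because $\mu(S_k)^{-1/p}\le e^{1/4}$. Both vanish at the vector of $V_{m+1}$ with $t_k=h\cdot(k\bmod2)$. Its entries lie in $[-1,1]$, since
$$|B_k|\,|a_k|=\big||S_k|t_k-|S_{k+1}|t_{k+1}\big|\le h|S_k|\le|B_k|.$$
On $V_m$ we have $t_m=t_{m+1}$, so $F_0+F_1\ge h$.

For $p<2$, set
$$F_c(x)=\sum_{0\le k<m,\ k\equiv c}\mu(B_{k+1})\,|a_{k+1}(x)-a_k(x)|+(1-c)\,h\,|t_1(x)-1|.$$
The sizes $|B_k|$ do not increase, so these functions are $2$-Lipschitz in $L_1(\mu)$, and hence in $L_p(\mu)$. Both vanish at $\mathbf 1_{S_{m+1}}/\mu(S_{m+1})$, whose $L_p(\mu)$ norm is at most $e^{1/4}$. On $V_m$ we have $t_1=\sum_{k<m}\mu(S_{k+1})(a_{k+1}-a_k)$. Therefore $F_0+F_1\ge h|t_1|+h|t_1-1|\ge h$ there.

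In both cases, rescaling gives nonnegative convex functions $F_0,F_1$ that are $1$-Lipschitz in $\ell_p$, have a common zero in the unit ball, and satisfy
$$F_0+F_1\ge h/3\quad\text{on }V_m.\tag{11}$$

Moreover, $F_c\circ\Pi_k\le F_c$ when $k\equiv c$. In the first case this follows from $t_l(\Pi_kx)=t_{\min(l,k)}(x)$. In the second, $\Pi_k$ leaves each term unchanged or makes it zero. So if $x\in V_k$ and $g\in\partial F_c(x)$, then for every $x'$,
$$F_c(x')\ge F_c(\Pi_kx')\ge F_c(x)+\langle\Pi_kg,x'-x\rangle.$$
Thus $\Pi_kg$ is also a subgradient. Let the oracle return the subgradient of least Euclidean norm. Then
$$\text{for }k\equiv c,\text{ a query to }F_c\text{ in }V_k\text{ is answered in }V_k.\tag{12}$$

**Step 2: the network.** Take a cubic graph $H$ on $2J$ vertices whose Laplacian spectral gap is at least an absolute constant. Such graphs exist for every even order at least $4$, by Bollobás (1988) and Cheeger's inequality.

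Let $\varrho\ge0$ be the largest integer with $3\cdot2^\varrho-2\le J$. A ball of radius $\varrho$ has at most $J$ vertices, so each vertex has at least $J$ others at distance greater than $\varrho$. By Dirac's theorem, the graph of such distant pairs has a Hamiltonian cycle. Hence the vertices split into $J$ pairs, each at distance at least $\varrho+1\gtrsim\nu$.

Give each vertex $u$ a group $U_u$ of $L$ *cells*, and give each edge $L$ relay cells. For an edge $e=uv$, let $X_e$ consist of $U_u$, $U_v$ and the relays of $e$. Connect $X_e$ as follows.

- In the fixed case, use a path through $U_u$, then the relays, then $U_v$.
- In the time-varying case, use in round $\tau$ a star centered at relay number $\tau\bmod L$. This rotating star is from Kovalev et al. (2021).

Crossing from one vertex group to another takes at least $L$ rounds. This is clear for the path. For the star, a message enters the current center. In each of the next $L-1$ rounds it sits in a former center, so it can only stay or move to the new one.

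The Laplacian of each $X_e$ has gap $\lambda=1$ for the star and $\lambda\gtrsim L^{-2}$ for the path. For values $x$ on the cells, let $x_e$ and $x_u$ be the means over $X_e$ and $U_u$, and let $x_0$ be the mean of the $x_u$. The sum of the Laplacian forms is at least $\lambda\Sigma$, where
$$\Sigma=\sum_e\sum_{j\in X_e}(x_j-x_e)^2\ge L\sum_e\sum_{u\in e}(x_u-x_e)^2\ge\frac L2\sum_{uv\in H}(x_u-x_v)^2\gtrsim L\sum_u(x_u-x_0)^2.$$
Splitting $x_j-x_0=(x_j-x_e)+(x_e-x_u)+(x_u-x_0)$ gives $\sum_j(x_j-x_0)^2\lesssim\Sigma$. So the cell graph, with parallel edges counted, has gap $\Omega(\lambda)$. Its degrees are $O(L)$ for stars and $O(1)$ for paths.

Distribute the $n$ nodes among the $5JL$ cells so that each has between $n_0$ and $2n_0$ nodes, where $n_0=\lfloor n/(5JL)\rfloor$. Join adjacent cells completely. An edge between cells contributes to the Laplacian form at least $n_0^2$ times the sum of the two within-cell variances and the squared difference of the cell means. Hence the gap is $\Omega(n_0\lambda)$, while degrees grow by a factor at most $2n_0$.

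The condition number is therefore $O(L)$ for stars and $O(L^2)$ for paths. Take $L=\lfloor\chi_*/C\rfloor$ with $C$ large, and let $\mathbf W$ be the Laplacian divided by its largest eigenvalue. Then Assumption 2 holds. The conditions $\chi\ge\chi_0$ and $n\ge\chi^2$ ensure $L\ge1$ and $n_0\ge1$.

**Step 3: the instance.** Give each pair $(u,v)$ its own block $I$ of $d_0$ coordinates, and put $R'=R/e$. Nodes in $U_u$ hold $MR'F_0(x_I/R')$, nodes in $U_v$ hold $MR'F_1(x_I/R')$, and relays hold zero. These functions are $M$-Lipschitz and have a common zero of norm at most $J^{1/p}R'\le R$. So $\min_Qf=0$.

Each vertex group contains at least $n/(10J)$ nodes. If $x_I\in V_m$ for every block, then (11) gives
$$f(x)\ge\frac{MRh}{30e}>\varepsilon.\tag{13}$$

Fix a block and consider all vectors restricted to it. Let $\tau_k$ be the number of rounds completed when the first answer outside $V_k$ appears. By Definition 3, a node that can have received only answers in $V_k$ queries in $V_k$.

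Let $2\le k\le m$. By (12), the first answer outside $V_k$ is produced in the group with $c\equiv k-1$, at a query outside $V_{k-1}$. So an answer outside $V_{k-1}$ can have reached that node. The earliest such answer came from a query in $V_{k-1}$. By (12) again, it was produced in the other group of the pair. Therefore
$$\tau_k\ge\tau_{k-1}+L(\varrho+1).$$

With fewer than $(m-1)L(\varrho+1)$ rounds, all answers lie in $V_m$ in every block. So does the output, and (13) applies. Finally,
$$(m-1)L(\varrho+1)\gtrsim\frac{\kappa MR}\varepsilon\cdot\chi_*\cdot\nu.\qquad∎$$
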